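# CHOOSING THE RELAXATION COEFFICIENTS OF THE PARALLEL PROJECTION METHOD IS CLS-HARD

Claude

*Autonomous unpublished manuscript*

Long and possibly non-monotone steps are a standard remedy for slow convergence of the parallel projection method. We consider this method, with equal weights, for consistent systems of linear inequalities. Unless every problem in CLS = PPAD ∩ PLS is solvable in polynomial time, no polynomial-time choice of the relaxation coefficients always halves the distance to the solution set. This holds even if the solution is known and coefficients of any sign and size are allowed. The hard systems have a single solution, which a monotone choice of coefficients reaches from the prescribed starting point in at most $m$ steps, $m$ being the dimension. For relaxed sweeps of the sequential method we prove, without any complexity assumption, a lower bound exponential in $m$ for all real coefficients.

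Keywords: convex feasibility problems, parallel projections, relaxation coefficients, slow convergence, computational complexity

AMS Subject Classification: 65K05, 68Q17, 47H09, 90C25

## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be closed convex sets in $\mathbb R^m$, with projection operators $P_1,\dots,P_n$ and nonempty intersection $C^*$. The convex feasibility problem asks for a point of $C^*$; see [2] for a survey. The parallel projection method, which goes back to Cimmino [3], generates the sequence

$$x_{k+1}=x_k+\lambda_{k+1}\sum_{j=1}^n\frac1n\,(P_jx_k-x_k).\tag{1}$$

The relaxation coefficients $\lambda_k$ are left to the user. Pierra [17] proposed large values that still keep the sequence monotone, in the sense that no step increases the distance to a point of $C^*$. Crombez [4] attributed the remaining cases of slow convergence to narrow corridors between the sets, combined with this monotonicity. He introduced occasional longer steps, aiming at a rule whose speed is acceptable from every starting point.

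For half-spaces with rational data, this aim has a precise minimal form. *Can one compute, in time polynomial in the binary length of the data and of $x_0$, coefficients for which (1) halves the distance to $C^*$?* We allow the rule to read all the data, to solve the problem first by other means, and to use negative or very large coefficients.

For linear equations the answer is yes. In that case (1) is Richardson's iteration for a symmetric matrix (cf. [21]). The reciprocals of the nonzero eigenvalues give a solution in at most $m$ steps, and they can be approximated well enough in polynomial time.

For inequalities, Goffin [12] showed that the classical sequential relaxation method is not polynomial for any value of its parameter. Varying the coefficients is much more powerful than fixing them. Indeed (1) is a gradient method, and long steps accelerate such methods [1], sometimes from sublinear to nearly linear convergence [5]. Recent lower bounds for gradient descent concern dimension-independent rates, either for schedules fixed in advance [14], [16] or for adaptive rules [6]. They do not exclude a bound polynomial in the length of the data. The hardness results closest to our question concern the prediction of a given algorithm [9], stationary points of nonconvex functions [7], and the tuning of a constant step for possibly discontinuous functions [20].

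We show that the answer is no, unless every problem in the class CLS can be solved in polynomial time. This class equals PPAD ∩ PLS [7]. It contains the search for Karush–Kuhn–Tucker (KKT) points of nonconvex quadratic programs on a box [8], and it is intractable under cryptographic assumptions [13]. Under this hypothesis, steering (1) is harder than solving the inequalities themselves.

More precisely, from a quadratic program on a simplex and an integer $q$ we build a system of inequalities with a single solution, and a starting point. Their size is polynomial in $q$ and in the size of the program. Some monotone sequence (1) reaches the solution in at most $m$ steps. But every sequence (1) that halves the distance within $2^q$ steps, monotone or not, passes through a point from which a KKT point of the program can be recovered.

The argument runs as follows. The space splits into blocks that move at very different speeds. A step long enough to reduce one block greatly enlarges all faster blocks. This damage can be repaired cheaply only where the step direction of a block points almost exactly at the solution. We arrange that all such positions encode KKT points.

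Section 2 contains the construction. In Section 3 we analyse the iteration and state the main theorem. Section 4 treats the sequential method and lists the questions left open.

## 2. CONSTRUCTION OF THE SETS

**2.1.** We write $\langle\ ,\ \rangle$ and $|\ |$ for the Euclidean inner product and norm, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are componentwise. We start from the following problem.

(KKT) *Given a symmetric rational $d\times d$ matrix $Q$, find $z\ge0$ with $\langle\mathbf 1,z\rangle=1$ and $(Qz)_i\ge\langle z,Qz\rangle$ for all $i$.*

Its solutions are the KKT points for minimizing $\langle z,Qz\rangle$ on the simplex. Ghosh and Hollender [11], building on [8], proved that (KKT) is CLS-hard.

Multiplying $Q$ by a positive number, or adding a multiple of $\mathbf 1\mathbf 1^T$, does not change the solutions. So we assume that all entries of $Q$ lie in $[1,2]$. Let $L\ge2$ be the binary length of $Q$. We call $Z\in\mathbb R^d$ an *$\varepsilon$-solution* if

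$$\big|\min\{Z_i,\,(QZ)_i-1\}\big|\le\varepsilon\qquad(i=1,\dots,d).$$

**Lemma 1.** There is an $\varepsilon=2^{-\mathrm{poly}(L)}$ such that a solution of (KKT) can be computed in polynomial time from any rational $\varepsilon$-solution $Z$.

*Proof.* Let $I=\{i:Z_i\le(QZ)_i-1\}$, and consider the linear system

$$Y\ge0,\qquad QY\ge\mathbf 1,\qquad Y_i\le0\ \ (i\in I),\qquad (QY)_i\le1\ \ (i\notin I).$$

The vector $Z$ violates each inequality by at most $\varepsilon$. The smallest possible maximal violation is the value of a rational linear program of size polynomial in $L$. Hence it is either zero or larger than $2^{-\mathrm{poly}(L)}$, uniformly in $I$ [18]. For $\varepsilon$ below this bound the system is feasible, and linear programming gives a solution $Y$. Then $Y/\langle\mathbf 1,Y\rangle$ solves (KKT). □

We fix this $\varepsilon$. In Sections 2 and 3, the symbol $O(\cdot)$ hides a factor bounded by $2^{\mathrm{poly}(L)}$ and independent of $q$ and of the parameter $\gamma$ introduced below. We take $\gamma=2^{-L^c}$, with an absolute constant $c$ so large that all the smallness conditions used below hold.

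We need three auxiliary objects, each computable in polynomial time.

*A matrix $M$.* Let $M=Q+\varepsilon'\,\mathrm{diag}(1,\dots,d)$, where $0<\varepsilon'\le\varepsilon/(6d)$ is such that the eigenvalues $\alpha_1,\dots,\alpha_d$ of $M$ are distinct and nonzero. The product of $\det M$ and the discriminant of the characteristic polynomial is a polynomial in $\varepsilon'$ of degree at most $d^2$. It is nonzero for large $\varepsilon'$, so one of $d^2+1$ equally spaced values will do. Both factors are then nonzero rationals of polynomial length. Therefore $1/\alpha_i=O(1)$, and $1/(\alpha_i-\alpha_j)=O(1)$ for $i\ne j$. Let $v_1,\dots,v_d$ be corresponding orthonormal eigenvectors.

*A vector $\xi$.* Among the vectors $\xi=(1,l,\dots,l^{d-1})$, $l=1,\dots,d^2$, at least one is orthogonal to no $v_i$. It is recognized by the identity

$$\det(\xi,M\xi,\dots,M^{d-1}\xi)=\pm\prod_i\langle\xi,v_i\rangle\prod_{i<j}(\alpha_j-\alpha_i),$$

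which also gives $1/\langle\xi,v_i\rangle=O(1)$. Keeping this bound, we rescale $\xi$ so that

$$\Lambda|\xi|\le\tfrac14,\qquad\text{where }\Lambda=(2+\|M\|\,\|M^{-1}\|)^d=O(1).$$

*A number $\sigma$.* We choose a rational $\sigma\in(0,1]$ with $\sigma|M^{-1}\mathbf 1|\le\frac14$ and $1/\sigma=O(1)$.

**2.2.** We now define the step direction in one block. Put $p=d+2$ and $\delta=\gamma^5$. Points of $\mathbb R^p$ are written $(z,r,s)$, with $z\in\mathbb R^d$ and $r,s\in\mathbb R$. Let

$$B=\begin{pmatrix}M&-\gamma^2M\mathbf 1&-\gamma^2\mathbf 1\\-\gamma^2(M\mathbf 1)^T&\gamma&0\\-\gamma^2\mathbf 1^T&0&0\end{pmatrix}.$$

Write $B=\sum_l c_la_la_l^T$ with vectors $a_l\ge0$: take $e_i+e_j$ ($i<j$) with coefficient $B_{ij}$, and $e_i$ with coefficient $B_{ii}-\sum_{j\ne i}B_{ij}$. With $\operatorname{abs}u$ denoting the componentwise absolute value, put

$$h(u)=\sum_lc_l\,|\langle a_l,u\rangle|\,a_l,\qquad g(u)=u+\tfrac14\big(\delta h(u)-\operatorname{abs}u\big).$$

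The map $h$ is even, has Lipschitz constant $O(1)$, and satisfies $h(u)=Bu$ for $u\ge0$. The map $g$ is positively homogeneous and is the gradient of a $C^1$ function. Moreover $g(u)-u$ is even, and

$$|g(u)-u|\le\tfrac12|u|,\tag{2}$$

$$g(u)=\tfrac14(3I+\delta B)u\ \ \text{for }u\ge0,\qquad g(u)=\tfrac14(5I-\delta B)u\ \ \text{for }u\le0.\tag{3}$$

We call $u\ne0$ *almost radial* if the distance from $g(u)$ to the line $\mathbb Ru$ is at most $\delta^2|u|$. This property is shared by all nonzero multiples of $u$. If $u\ne0$ is not almost radial, then

$$\frac{|u-tg(u)|}{|u|}\ge\max\Big\{\frac{\delta^2}4,\ 1-2|t|,\ \frac{|t|}2-1\Big\}\qquad\text{for all }t\in\mathbb R.\tag{4}$$

The last two bounds follow from (2). The first follows from the second when $|t|\le\frac14$, and otherwise from $|u-tg(u)|\ge|t|\delta^2|u|$.

The next proof passes through a complementarity eigenvalue problem of the kind studied in [19].

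**Lemma 2.** Every almost radial vector is a multiple of a vector $(\gamma^2Z,\,O(\gamma),\,1)$, where $|Z|\le3$ and $Z$ is an $\varepsilon$-solution.

*Proof.* Let $u=u^+-u^-$ be almost radial, with positive part $u^+$ and negative part $u^-$. We may assume $|u|=1$ and $|u^+|^2\ge\frac12$. Since $\operatorname{abs}u=u+2u^-$, there is a real $\mu$ with

$$h(u)=\mu u+\nu+O(\delta),\qquad\text{where }\nu=2u^-/\delta.$$

The inner product with $u^+$ gives $\mu=O(1)$. Hence $\nu=O(1)$ and $u^-=O(\delta)$, so that $Bu^+=\mu u^++\nu+O(\delta)$. With $u^+=(z,r,s)$, this reads

$$Mz-\mu z=\gamma^2(rM\mathbf 1+s\mathbf 1)+\nu_z+O(\delta),\tag{5}$$

$$(\gamma-\mu)r=\gamma^2\langle M\mathbf 1,z\rangle+\nu_r+O(\delta),\tag{6}$$

$$-\mu s=\gamma^2\zeta+\nu_s+O(\delta),\qquad\text{where }\zeta=\langle\mathbf 1,z\rangle.\tag{7}$$

Here $\nu\ge0$, and $\nu$ vanishes in every coordinate in which $u^+$ is positive.

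All entries of $M$ are at least 1, so any row of (5) gives $\gamma^2(r+s)\le O(\zeta)+O(\delta)$. As $\zeta+r+s\ge\frac12$, we obtain $\gamma^2=O(\zeta)$. In particular $\zeta>0$ and $\delta=O(\gamma^3\zeta)$.

The right-hand side of (7) is therefore positive. It follows that $\mu<0$, $s>0$ and $\nu_s=0$. Either $r=0$ or $\nu_r=0$, so (6) gives $r=O(\gamma\zeta)$. In a row of (5) with $z_i>0$ we now have

$$\zeta\le(Mz)_i-\mu z_i=\gamma^2s+O(\gamma\zeta).$$

Thus $\zeta\le2\gamma^2s$. Consequently $z$ and $r$ are $O(\gamma^2)$, and $s=1+O(\gamma)$. By (7), $\mu=O(\gamma^4)$.

Put $Z'=z/(\gamma^2s)$. Then $Z'\ge0$ and $|Z'|\le2$, and (5) becomes

$$MZ'-\mathbf 1=\nu_z/(\gamma^2s)+O(\gamma).$$

So $\min\{Z'_i,(MZ')_i-1\}=O(\gamma)$ for all $i$. Dividing $u=u^++O(\delta)$ by its last coordinate gives $(\gamma^2Z,O(\gamma),1)$ with $Z=Z'+O(\gamma)$. Finally $|(M-Q)Z|\le3d\varepsilon'\le\varepsilon/2$, so $Z$ is an $\varepsilon$-solution. □

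**2.3.** We use copies of $g$ at widely separated scales. Direct sums of this type are studied in [15], where recursive patterns of long and short steps give upper bounds. We need an estimate in the opposite direction.

Given $q\ge1$, let $J$ be the least integer with $J\ge\max\{q,10\}$ and $4^{-J}\le\delta^2$. Put

$$\kappa=4^{-J-1},\qquad\Delta=\kappa^{20},\qquad A=\ln(1/\kappa),\qquad W=\sum_{j=0}^J4^j.$$

Then $\kappa\le\delta^2/4$ and $1+3W=1/\kappa$. Since $J\ge\max\{q,10\}$, we also have

$$2^q(2A+1)/W\le\tfrac1{20}.\tag{8}$$

**Lemma 3.** Let $t\in\mathbb R$ and $t_j=|t|\Delta^j$. Suppose that

$$\varphi_j\ge\max\{\kappa,\ 1-2t_j,\ \kappa(t_j/2-1)\}\qquad(j=0,\dots,J).$$

Then $\sum_{j=0}^J4^j\ln\varphi_j\ge-2A$.

*Proof.* If $t_j>\kappa^{-10}$, then $\ln\varphi_j\ge8A$. So we may assume that there is a first index $i$ with $t_i\le\kappa^{-10}$.

For $j>i$ we have $t_j\le\kappa^{10(j-i)}$ and $\ln\varphi_j\ge-4t_j$. These indices together contribute at least $-4^i$. The index $i$ contributes at least $-4^iA$. Hence the sum over $j\ge i$ is at least $-2\cdot4^iA$, which settles the case $i=0$.

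If $i\ge1$, the index $i-1$ contributes at least $8\cdot4^{i-1}A=2\cdot4^iA$, and all earlier terms are positive. The whole sum is then nonnegative. □

**2.4.** For $U=(u^0,\dots,u^J)\in(\mathbb R^p)^{J+1}$, define

$$G(U)=\big(g(u^0),\,\Delta g(u^1),\dots,\Delta^Jg(u^J)\big).$$

It remains to realize $G$ by projections onto half-spaces.

By definition $g(u)=u+\sum_lc'_l|\langle a'_l,u\rangle|a'_l$ for certain rational $c'_l$ and $a'_l$. Changing the signs of both if necessary, and dropping zero terms, we may assume $c'_l>0$. The identity $|t|=2t_+-t$ gives

$$g(u)=Du+\sum_l2c'_l\langle a'_l,u\rangle_+a'_l,\qquad D=I-\sum_lc'_la'_l(a'_l)^T=\tfrac34I+O(\delta).$$

Symmetric Gaussian elimination writes the positive definite matrix $D$ as a positive rational combination of matrices $aa^T$, with $a$ rational. Also $\langle a,u\rangle a=\langle a,u\rangle_+a+\langle-a,u\rangle_+(-a)$. Doing this in each block and renaming the vectors, we obtain

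$$G(U)=\sum_{l=1}^Nw_l\langle a_l,U\rangle_+\,a_l\tag{9}$$

with rational $w_l>0$ and rational $a_l\ne0$.

Choose an integer $\Theta>\max_lw_l|a_l|^2$ of polynomial length. Then choose rational vectors $b_l$ in a common space $\mathbb R^{m'}$ with

$$|a_l|^2+|b_l|^2=\Theta/w_l.$$

This can be done in polynomial time. A positive rational is an integer divided by a square, and each term in the binary expansion of that integer is a square or a sum of two equal squares.

**Construction.** Let $m=p(J+1)+m'$. Let $x^*\in\mathbb R^m$ have its first $p(J+1)$ coordinates equal to $\frac13$ and the others equal to 0. Write $x=x^*+(U,y)$. The $n=2N+2m'$ half-spaces are

$$\langle a_l,U\rangle\pm\langle b_l,y\rangle\le0\quad(l=1,\dots,N),\qquad\pm y_i\le0\quad(i=1,\dots,m').$$

The starting point is $x_0=x^*+(U_0,0)$, where

$$u_0^j=2^ju^\circ,\qquad u^\circ=\big(\gamma^2(\mathbf 1+\sigma M^{-1}\mathbf 1+\xi),\ 1,\ \sigma\big).$$

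All these data are computed in time polynomial in $L$ and $q$.

A feasible point has $y=0$ and, by (9), $G(U)=0$. By (2) this forces $U=0$, so $C^*=\{x^*\}$.

At a point with $y=0$, the two half-spaces of index $l$ give the displacements $-(w_l/\Theta)\langle a_l,U\rangle_+(a_l,\pm b_l)$. Their $y$-components cancel. Hence every sequence (1) starting at $x_0$ has the form $x_k=x^*+(U_k,0)$, with

$$u_{k+1}^j=u_k^j-t\,\Delta^jg(u_k^j),\qquad t=\frac{2\lambda_{k+1}}{n\Theta}.\tag{10}$$

## 3. BEHAVIOUR OF THE ITERATION SEQUENCES

Besides the exact iteration we consider the *rounded iteration*. There an integer $b\ge m$ is fixed, and after each step every coordinate is replaced by a nearest multiple of $2^{-b}$. Rounding preserves $y=0$.

The analysis has three parts.

(i) If $|u-u^\circ|\le\gamma^3$, there are $p$ successive steps $u\mapsto u-tg(u)$, each with some $t\in(0,2]$, that strictly decrease the norm and end at 0.

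(ii) Some monotone exact sequence (1), with positive coefficients, goes from $x_0$ to $x^*$ in $p(J+1)\le m$ steps.

(iii) Let the coefficients be arbitrary real numbers, and let the iteration be exact or rounded. If $K\le2^q$ and $|x_K-x^*|\le\frac12|x_0-x^*|$, then some block $u_k^j$ with $k<K$ is almost radial.

**Proof of (i).**

Minimizing the potential of $g$ on the unit sphere gives a vector $u^*\ne0$ with $g(u^*)\in\mathbb Ru^*$. By Lemma 2 we may normalize it as $u^*=(O(\gamma^2),O(\gamma),1)$. We shall steer $u$ onto the line $\mathbb Ru^*$ using only the linear formulas (3).

*The eigenvectors of $B$.* The matrix $B$ differs by $O(\gamma^2)$ from $\mathrm{diag}(M,\gamma,0)$, whose eigenvalues are at least $\gamma$ apart. So its eigenvalues are

$$\beta_i=\alpha_i+O(\gamma^2)\ \ (i\le d),\qquad\beta_{d+1}=\gamma+O(\gamma^2),\qquad\beta_p=O(\gamma^2),$$

and suitable orthonormal eigenvectors $f_i$ are within $O(\gamma)$ of the unperturbed ones. We insert this estimate in the last two rows of $Bf_i=\beta_if_i$ when $i\le d$, and in the first $d$ rows when $i>d$. This gives

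$$\begin{aligned}
f_i&=\big(v_i+O(\gamma),\ -\gamma^2\langle\mathbf 1,v_i\rangle+O(\gamma^3),\ -\gamma^2\langle M^{-1}\mathbf 1,v_i\rangle+O(\gamma^3)\big)\quad(i\le d),\\
f_{d+1}&=\big(\gamma^2\mathbf 1+O(\gamma^3),\ 1+O(\gamma),\ O(\gamma)\big),\\
f_p&=\big(\gamma^2M^{-1}\mathbf 1+O(\gamma^3),\ O(\gamma),\ 1+O(\gamma)\big).
\end{aligned}\tag{11}$$

Consequently, with $i\le d$,

$$\langle u,f_i\rangle=\gamma^2\big(\langle\xi,v_i\rangle+O(\gamma)\big),\qquad\langle u,f_{d+1}\rangle=1+O(\gamma),\qquad\langle u,f_p\rangle=\sigma+O(\gamma).\tag{12}$$

The corresponding coordinates of $u^*$ are $O(\gamma^2)$, $O(\gamma)$ and $1+O(\gamma)$.

*A polynomial with real zeros.* Lagrange interpolation gives a polynomial $\pi$ with $\pi(B)u=u^*$, namely

$$\pi(\tau)=\sum_{i=1}^p\omega_i\prod_{l\ne i}(\tau-\beta_l),\qquad\omega_i=\frac{\langle u^*,f_i\rangle}{\langle u,f_i\rangle\prod_{l\ne i}(\beta_i-\beta_l)}.$$

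The preceding estimates show that $\omega_i=O(1)$ for $i\le d+1$, and that $1/\omega_p=O(\gamma)$. Hence the coefficients of $\pi/\omega_p$ differ by $O(\gamma)$ from those of $\prod_{l\le d+1}(\tau-\beta_l)$.

So $\pi$ has degree $d+1$, and for each $i\le d$ it changes sign between $\beta_i-\sqrt\gamma$ and $\beta_i+\sqrt\gamma$. Let $\tau_1,\dots,\tau_d$ be zeros in these disjoint intervals. The remaining zero $\tau_{d+1}$ is real. It is $O(1)$, by the formula for the sum of the zeros.

*The intermediate points.* For $0\le k\le d$, put $u^{(k)}=\prod_{l\le k}(I-B/\tau_l)\,u$. This product multiplies the first $d$ coordinates in (12) by numbers of modulus at most $\Lambda$, and the last two by $1+O(\gamma)$. By (11),

$$u^{(k)}=\big(\gamma^2(\mathbf 1+\sigma M^{-1}\mathbf 1+\xi_k+O(\gamma)),\ 1+O(\gamma),\ \sigma+O(\gamma)\big),$$

where $|\xi_k|\le\Lambda|\xi|\le\frac14$. Thus all coordinates of $u^{(k)}$ are positive.

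*The steps.* By (3),

$$v-\frac4{3+\delta\tau}\,g(v)=\frac{\delta\,(\tau I-B)v}{3+\delta\tau}\quad(v\ge0),\qquad v-\frac4{5-\delta\tau}\,g(v)=-\frac{\delta\,(\tau I-B)v}{5-\delta\tau}\quad(v\le0).$$

We apply the appropriate formula with $\tau=\tau_1,\dots,\tau_{d+1}$ in turn. This is possible because, after $k\le d$ steps, the current point is a nonzero multiple of $u^{(k)}$. Each of these steps has $t\in(0,2]$ and multiplies the norm by $O(\delta)$.

After $d+1$ steps we are at a nonzero multiple $v$ of $u^*$. Since $g(v)-v$ is even and positively homogeneous, $g(v)=\theta v$ for some $\theta$, and $\frac12\le\theta\le\frac32$ by (2). A last step with $t=1/\theta$ gives 0.

**Proof of (ii).**

We treat the blocks in the order $j=0,\dots,J$. For block $j$ we use in (10) the $p$ values of $t$ given by (i) for $2^{-j}u^j$, each multiplied by $\Delta^{-j}$. Blocks that are already zero remain zero.

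We must check that (i) applies. While an earlier block $l<j$ is treated, block $j$ takes steps with coefficients in $(0,2\Delta^{j-l}]$. By (2), each of them decreases its norm and moves it by at most $3\Delta^{j-l}2^j|u^\circ|$. Its total displacement before its own turn is therefore at most $6p\Delta\,2^j|u^\circ|\le2^j\gamma^3$, as required.

Every step strictly decreases $|U|$. Since $C^*=\{x^*\}$, the sequence is monotone.

**Proof of (iii).**

Put $\rho=0$ for the exact iteration and $\rho=\sqrt p\,2^{-b}$ for the rounded one, and let $\vartheta=W\rho$. As $b\ge p(J+1)$ and $p\ge3$, we have $\vartheta\le\frac14$.

Rounding moves each block by at most $\rho$. The distance from $\frac13$ to $2^{-b}\mathbb Z$ is $2^{-b}/3$, and $|u^\circ|\ge1$. Hence $|u_k^j|\ge\rho/3$ for all $k$ and $j$.

Suppose that no block of $U_0,\dots,U_{K-1}$ is almost radial. Then no block of $U_0,\dots,U_K$ vanishes; in the exact case this follows inductively from (4). Consider one step, let $\tilde u^j$ be the new block before rounding, and put

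$$\varphi_j=\frac{|\tilde u^j|+\vartheta}{|u_k^j|+\vartheta}.$$

This number lies between 1 and $|\tilde u^j|/|u_k^j|$. It is also at least $\kappa|\tilde u^j|/|u_k^j|$, because $\vartheta\le3W|u_k^j|$. By (4) and (10), the hypothesis of Lemma 3 holds.

Rounding lowers each $\ln(|\tilde u^j|+\vartheta)$ by at most $1/W$. Therefore the quantity

$$\Phi_k=\sum_{j=0}^J4^j\ln\big(|u_k^j|+\vartheta\big)$$

decreases by at most $2A+1$ per step. We now use (8), the inequality between weighted geometric and quadratic means, and Minkowski's inequality:

$$e^{-1/20}\le\exp\frac{\Phi_K-\Phi_0}W\le\left(\sum_{j=0}^J\frac{4^j}W\Big(\frac{|u_K^j|+\vartheta}{2^j|u^\circ|}\Big)^2\right)^{1/2}\le\frac{|U_K|}{|U_0|}+\vartheta.$$

The last expression is at most $\frac34$, a contradiction. □

We collect these results in terms of the original problem.

**Theorem 1.** Given an instance $Q$ of (KKT) and an integer $q\ge1$, one can construct, in time polynomial in $q$ and the length of $Q$, rational half-spaces $C_1,\dots,C_n\subset\mathbb R^m$, their unique common point $x^*$, and a rational point $x_0\ne x^*$, with the following properties.

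(a) There are positive real coefficients for which the exact iteration (1) is monotone and goes from $x_0$ to $x^*$ in at most $m$ steps.

(b) Let $\lambda_1,\dots,\lambda_K$, with $K\le2^q$, be any rational numbers for which the exact or rounded iteration from $x_0$ satisfies $|x_K-x^*|\le\frac12|x_0-x^*|$. Then a solution of (KKT) for $Q$ can be computed from them. The time needed is polynomial in their total length, the length of the system and, in the rounded case, $b$.

*Proof.* Statement (a) is (ii). For (b), we compute the iterates. Each step applies an affine map with rational entries, so the lengths of the numerators and of a common denominator grow only additively. Being almost radial is a rational inequality after squaring, so it can be tested. By (iii) some block passes the test, and Lemmas 2 and 1 turn it into a solution. □

**Corollary.** Suppose that some polynomial-time algorithm, given a consistent rational system of linear inequalities, a rational solution and a rational starting point, always returns rational coefficients for which (1) halves the distance to $C^*$. Then every problem in CLS is solvable in polynomial time.

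The same conclusion holds if the algorithm instead achieves $\max_j\operatorname{dist}(x_K,C_j)\le\eta$, for a rational $\eta>0$ given in binary as part of the input.

*Proof.* Apply Theorem 1 with $q=L$. The number of coefficients returned is polynomial in $L$, and so is at most $2^q$ for all large $L$. By (b), the CLS-hard problem (KKT) is solved in polynomial time.

For the second statement, (2) gives $|G(U)|\ge\frac12\Delta^J|U|$. The computation leading to (10) gives $2|G(U)|/(n\Theta)\le\max_j\operatorname{dist}(x,C_j)$. So the tolerance $\eta=\Delta^J/(2n\Theta)$ forces $|U_K|\le\frac12\le\frac12|U_0|$. □

**Remark concerning the scope of the theorem.**

a. Nothing is assumed about how the coefficients are found. The Corollary covers extrapolation, the non-monotone steps of [4] with any schedule of interruptions, line searches and look-ahead, whenever they are implemented in polynomial time.

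b. By (9), $G$ is the gradient of $\frac12\sum_lw_l\langle a_l,U\rangle_+^2$. This function is strongly convex, because $D$ is positive definite. Hence the same hardness holds for choosing the step sizes of gradient descent on an explicitly given, strongly convex, piecewise quadratic function whose minimizer is known.

c. Within the subspace $y=0$, the obstruction does not depend on our particular $x_0$. For the exact iteration from any $U_0$ with nonzero blocks, the proof of (iii) gives $|U_K|\ge e^{-1/20}\min_j|u_0^j|$ for all $K\le2^q$, unless an almost radial block is met.

## 4. AN EXAMPLE AND CONCLUDING REMARKS

The direction in (1) is a gradient, and for this reason exactly radial positions exist in our blocks. We could only make them hard to find. The direction of a sequential sweep need not be a gradient, and there Lemma 3 gives an unconditional result.

Let $T=P_n\cdots P_1$, and consider the relaxed sweeps

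$$x_{k+1}=x_k+\lambda_{k+1}(Tx_k-x_k).\tag{13}$$

These include the method PP of [4] and the acceleration scheme of Gearhart and Koshy [10].

Take $J=q\ge10$, and define $\kappa,\Delta,A,W$ from $J$ as in 2.3. Lemma 3 and (8) remain valid. In this section the constants in $O(\cdot)$ are absolute. Split $\mathbb R^{3(J+1)}$ into blocks $x^0,\dots,x^J\in\mathbb R^3$. For block $j$, put $\theta=\kappa^{10(j+1)}$ and take, in this order, the hyperplanes through 0 with normals

$$(0,\theta,1),\qquad(-\theta,0,1),\qquad(0,-\theta,1),\qquad(\theta,0,1).$$

The only point common to all the hyperplanes is 0. We start from $x_0^j=2^j(1,0,0)$.

Let $R$ be the quarter turn about the third axis that takes each of the four normals to the next. Let $P$ be the projection onto the fourth plane. Then $T$ acts on block $j$ as $(PR^{-1})^4$. With $\epsilon=\theta^2/(1+\theta^2)$, the characteristic polynomial of $PR^{-1}$ is $\mu(\mu^2-\epsilon\mu+1-\epsilon)$. Its root $\mu_j$ near the imaginary unit $\mathrm i$ satisfies

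$$1-\mu_j^4=2\Delta^{j+1}\chi_j,\qquad\chi_j=1+\mathrm i+O(\theta^2).$$

Let $\ell_j$ be a complex linear functional of norm 1 with $\ell_jPR^{-1}=\mu_j\ell_j$. The eigenvalue is simple, also for $\theta=0$, so $|\ell_j(1,0,0)|\to1/\sqrt2$ as $\theta\to0$. For large $q$, this modulus is at least $0.7$ in every block.

A step of (13) multiplies $\ell_j(x^j)$ by $1-t\Delta^j\chi_j$, where $t=2\Delta\lambda_{k+1}$. Put $t_j=|t|\Delta^j$. For large $q$ and every real $t$,

$$|1-t\Delta^j\chi_j|\ge\max\{\tfrac12,\ 1-2t_j,\ t_j-1\}.$$

So Lemma 3 applies at every step. For $K\le2^q$, the inequality of the means and (8) give

$$|x_K|\ge\Big(\sum_j|\ell_j(x_K^j)|^2\Big)^{1/2}\ge0.7\,e^{-2AK/W}|x_0|>\tfrac12|x_0|.$$

We have proved the following.

**Theorem 2.** For every sufficiently large $q$ there are $4(q+1)$ hyperplanes in $\mathbb R^{3(q+1)}$ with intersection $\{0\}$, and a starting point $x_0$, all given by rational numbers of $O(q^2)$ bits, such that every sequence (13) with real coefficients satisfies $|x_K|>\frac12|x_0|$ for all $K\le2^q$.

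Thus no choice of coefficients makes the relaxed sweeps polynomial, even for equations. For the parallel method and inequalities, Theorem 1 exhibits a different obstruction. A short monotone sequence exists, but finding any short sequence is CLS-hard, and giving up monotonicity does not change this.

Three questions remain open here. We do not know whether a polynomially short sequence (1) exists for every consistent system of inequalities. Our systems have no interior point, and the proof uses this. Finally, we have not treated rules that also choose the weights of the projections.
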